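\documentclass[11pt,reqno]{amsart}
\usepackage{cite}
\usepackage{amssymb,amsthm}

\numberwithin{equation}{section}
\newcommand{\R}{{\mathbb R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde O}
\DeclareMathOperator{\defect}{def}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}

\title[The Cost of Global Optimization in Optimal Control]{The Cost of Global Optimization in Optimal Control with Lipschitz Hamiltonians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
The Symplectic Pontryagin method is first order accurate for concave Lipschitz Hamiltonians and Lipschitz terminal costs, provided that a nonconvex discrete problem is minimized globally. We study what global optimality costs for such data, in a fixed state dimension $d$ and up to logarithmic factors. A randomized algorithm, whose output is always correct, computes the value function on a bounded set to within $\eps$ in $\eps^{-(d+2)}$ expected operations. The Crandall--Lions estimate for monotone schemes leads to $\eps^{-(2d+1)}$. When the Hamiltonian may depend on time and its supergradients are available, we show that $\eps^{-(d+1)}$ evaluations of the data are necessary and sufficient for a deterministic algorithm. The upper bounds rest on a nonmonotone difference scheme, in the form of a convex program, whose error is $O(h\log(1/h))$ on a mesh of width $h$.
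\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
The Symplectic Pontryagin method of Sandberg and Szepessy \cite{SS} computes the value of an optimal control problem from its Hamiltonian, without a grid in the state space. The value function $u$ is the viscosity solution of
\begin{equation}\label{eq:HJ}
\begin{split}
u_t+H(x,t,u_x)&=0\quad\text{in }\R^d\times(0,T),\\
u(x,T)&=g(x),
\end{split}
\end{equation}
where $H(x,t,\lambda)$ is concave in $\lambda$. To approximate $u(x_s,0)$ one takes a differentiable $H^\delta$ within $\delta$ of $H$, puts $\Delta t=T/N$ and $t_n=n\Delta t$, and solves the boundary value problem
\begin{equation}\label{eq:SP}
\begin{aligned}
x_{n+1}&=x_n+\Delta t\,H^\delta_\lambda(x_n,t_n,\lambda_{n+1}),& x_0&=x_s,\\
\lambda_n&=\lambda_{n+1}+\Delta t\,H^\delta_x(x_n,t_n,\lambda_{n+1}),& \lambda_N&=g'(x_N).
\end{aligned}
\end{equation}

Sandberg \cite{Sandberg} showed, for time independent Hamiltonians, that the error is $O(\delta+\Delta t)$, with a constant that involves only $T$ and the Lipschitz constants of the data. A path with about $1/\eps$ steps is therefore enough for accuracy $\eps$. The estimate concerns a particular solution of \eqref{eq:SP}, namely one that gives the global minimum of a discrete cost $J$. This cost is in general not convex, and Newton's method does not reveal which solution it has found. The difficulty remains in current work. The adaptive solver in \cite{Ksous} yields an upper bound for the value, and its authors point out that it yields no validated lower bound. The characteristic methods in \cite{CDOY} also leave a nonconvex minimization to be done.

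The standard methods that guarantee the global optimum use a grid in the state space, and for Lipschitz data they lose the first order. Monotone difference schemes on a mesh of width $h$ have error $O(\sqrt h)$, by Crandall and Lions \cite{CL}, and this order occurs even in problems without a control, see e.g.\ \cite{ChoKim}. Accuracy $\eps$ then takes $\eps^{-(2d+1)}$ nodes in space-time. In semi-Lagrangian schemes \cite{FF} linear interpolation contributes an error of order $\Delta x/\sqrt{\Delta t}$. Combined with the first order estimate in time this gives $\eps^{-(3d/2+1)}$ nodes, each with a minimization over the controls. Euler's method for reachable sets uses $\Delta x\sim\eps^2$ and $\eps^{-(3d+1)}$ operations when the sets have full dimension \cite{BR,RW}. Much lower costs are possible under further assumptions on the regularity of the problem near its optimal paths \cite{AGL}, but we are not aware of a bound of the form $\eps^{-d-O(1)}$ for the class of data in \cite{Sandberg}.

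We show here that, up to a logarithm, a mesh of width $\eps$ suffices in space as well as in time. We impose the inequality $w_t+H\geq0$ at the nodes, using central differences of high order, and maximize. Since $H$ is concave this is a convex program, and the inequality can be carried from the continuum to the grid and back by averaging with a positive kernel. The averaging is done once in each direction, and not once per time step, so no numerical diffusion builds up. The multipliers of the program form an approximate flow, which we decompose into nearly optimal polygonal paths.

Let $d$ be fixed, let $H$ be concave in $\lambda$, and let $H$ and $g$ satisfy the Lipschitz bounds \eqref{eq:bounds} below. On bounded sets, and with logarithmic factors left out of the counts, we obtain the following.
\begin{itemize}
\item The scheme has error $O(h\log(1/h))$ in the maximum norm. No smoothness, strict concavity or controllability is needed.
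\item A randomized algorithm, which never returns a wrong answer, computes $u$ to within $\eps$ in $\eps^{-(d+2)}$ expected operations. This is the cost of running a single Euler path from each node of an $\eps$-grid in space-time. The same bound holds for reachable sets of bounded Lipschitz differential inclusions with convex values.
\item After this computation, and given supergradients of $H$, controls that minimize $J$ globally up to $O(\Delta t)$ cost $N$ operations per initial point.
\item If only evaluations of $g$, $H$ and supergradients of $H$ are counted, the deterministic complexity is $\eps^{-(d+1)}$. The lower bound uses time dependent Hamiltonians. For time independent ones, or for algorithms that may err, we prove the lower bound $\eps^{-d}$.
\end{itemize}
The exponent $d+2$ is smaller than $2d+1$ for $d\geq2$, and smaller than $3d/2+1$ for $d\geq3$. The coefficient of $d$ cannot be lowered, but for the number of operations a gap of one power of $\eps$ remains between our upper and lower bounds. The constants and the powers of the logarithms grow with $d$, and we make no claim about speed in practice.

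Several ideas are borrowed. The description of $u$ as a supremum of smooth subsolutions, obtained by mollification, and the dual problem for flows go back to Fleming and Vermes \cite{FV} and Vinter \cite{Vinter}; they are used numerically in \cite{LHPT}. Our saddle point solver adapts the regularizer of Sherman \cite{Sherman}, in the form given in \cite{JST,JT}, to a continuum of controls. The passage from average to pointwise accuracy, by repeatedly discarding the points that are settled, follows the shortest path algorithm in \cite{BFKL}. The decomposition into paths is an explicit version of the superposition principle \cite[Section 8.2]{AGS}, and its jumps resemble the overrelaxation moves in \cite{Neal}. The upper bound for the number of evaluations uses a theorem from \cite{DJLPY}.

Section \ref{sec:Main} contains the precise statements. The error of the scheme is estimated in section \ref{sec:scheme}, and the solver is given in section \ref{sec:saddle}. Operations are counted in section \ref{sec:operations}, and evaluations in section \ref{sec:evaluations}.

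\section{Main Results}\label{sec:Main}
We write $z=(x,t)$. Throughout the paper $H(z,\lambda)$ is concave in $\lambda$, and there are positive constants $C_1,C_2,C_3$ such that, for all arguments,
\begin{equation}\label{eq:bounds}
\begin{split}
|H(z,\lambda_1)-H(z,\lambda_2)|&\leq C_1|\lambda_1-\lambda_2|,\\
|H(z_1,\lambda)-H(z_2,\lambda)|&\leq C_2|z_1-z_2|(1+|\lambda|),\\
|g(x_1)-g(x_2)|&\leq C_3|x_1-x_2|.
\end{split}
\end{equation}
These are the bounds of \cite{Sandberg}, with a dependence on time allowed. We assume no differentiability, so the results apply to $H$ itself and, uniformly in $\delta$, to regularizations $H^\delta$ with the same properties. Equation \eqref{eq:HJ} has exactly one continuous viscosity solution $u$, which is the value function for the running cost
\[
L(z,\alpha)=\sup_{\lambda\in\R^d}\{H(z,\lambda)-\alpha\cdot\lambda\},
\]
see \cite[Chapter III]{BCD} and \cite{Galbraith}. The discrete problem behind \eqref{eq:SP} is to minimize
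\begin{equation}\label{eq:J}
J(\alpha_0,\ldots,\alpha_{N-1})=\Delta t\sum_{n=0}^{N-1}L(x_n,t_n,\alpha_n)+g(x_N),
\end{equation}
where $x_0=x_s$ and $x_{n+1}=x_n+\Delta t\,\alpha_n$. Its infimum is denoted $\bar u(x_s,0)$.

We fix $r>0$ and put $Q=[-r,r]^d\times[0,T]$. The letter $C$ stands for constants that depend only on $d,T,r,C_1,C_2,C_3$, and these parameters are known to the algorithms. The notation $\Ot(\eps^{-a})$ means a bound $C\eps^{-a}\log^C(2/\eps)$, and likewise for other small parameters. Positive and negative parts are written $a_\pm=\max(\pm a,0)$. Adding constants to $H$ and $g$ changes all costs by a known amount, so we assume that $H(0,0)=g(0)=0$.

The function $L$ takes the value $+\infty$, and it is convenient to replace it with a finite one. Let $B=\{\alpha\in\R^d:|\alpha|\leq C_1\}$ and $\Lambda(t)=(C_3+1)e^{C_2(T-t)}-1$, and define
\[
\hat L(z,\alpha)=\max_{|\lambda|\leq\Lambda(t)}\{H(z,\lambda)-\alpha\cdot\lambda\},\qquad
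\hat H(z,\lambda)=\min_{\alpha\in B}\{\alpha\cdot\lambda+\hat L(z,\alpha)\}.
\]
A \emph{control} is a measurable function $\alpha:\R\to B$. Its cost from $z=(x,t)$ is
\[
\hat J(z,\alpha)=\int_t^T\hat L\big(\xi(t'),t',\alpha(t')\big)\,dt'+g\big(\xi(T)\big),
\quad\text{where }\xi'=\alpha,\ \xi(t)=x.
\]

\begin{lemma}\label{lem:truncation}
The function $\hat L$ is convex in $\alpha$, and Lipschitz continuous in $(z,\alpha)$ for $\alpha\in B$, with constant $C$. Moreover
\begin{equation}\label{eq:Hhat}
\hat H(z,\lambda)=\max_{|\lambda'|\leq\Lambda(t)}\{H(z,\lambda')-C_1|\lambda-\lambda'|\},
\end{equation}
and $u(z)=\inf_\alpha\hat J(z,\alpha)$.
\end{lemma}
\begin{proof}
The first claim follows from \eqref{eq:bounds} and the Lipschitz continuity of $\Lambda$. The minimax theorem gives \eqref{eq:Hhat}, which shows that $\hat H=H$ when $|\lambda|\leq\Lambda(t)$. The value function $\hat u=\inf_\alpha\hat J$ is a viscosity solution of \eqref{eq:HJ} with $\hat H$ in place of $H$. At time $t$ the function $\hat L$ has the Lipschitz constant $C_2(1+\Lambda(t))=-\Lambda'(t)$ in $x$. By translating paths we see that $\hat u(\cdot,t)$ has the Lipschitz constant $C_3-\int_t^T\Lambda'=\Lambda(t)$. Any test function $\varphi$ that touches $\hat u$ at $(x,t)$ therefore has $|\varphi_x|\leq\Lambda(t)$ there. Hence $\hat u$ solves \eqref{eq:HJ}, and $\hat u=u$.
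\end{proof}

Algorithms work with real numbers. An \emph{operation} is an arithmetic operation, a comparison, a memory access, the drawing of a uniform random number, or the computation of an integer part, an exponential, a logarithm, or a value of $H$ or $g$.

\begin{thm}\label{thm:main}
Let $H$ be concave in $\lambda$, let \eqref{eq:bounds} hold, and let $0<\eps\leq1/2$. There is a randomized algorithm that uses $\Ot(\eps^{-(d+2)})$ operations in expectation and returns a table with the following property. For every $z\in Q$, a lookup in the table gives a number $U(z)$ and a piecewise constant control $\alpha^z$, with $\Ot(\eps^{-1})$ pieces, such that
\[
|U(z)-u(z)|\leq\eps,\qquad \hat J(z,\alpha^z)\leq u(z)+\eps.
\]
These inequalities hold whenever the algorithm stops, whatever random numbers it has drawn.
\end{thm}

In the next two theorems an evaluation of $H$ also returns a supergradient with respect to $\lambda$. For differentiable $H$ this is $H_\lambda$.

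\begin{thm}\label{thm:discrete}
Let the assumptions of Theorem \ref{thm:main} hold, and let its table be computed with $\eps=\Delta t\leq 1/2$. For any $x_s\in[-r,r]^d$, a further $\Ot(\Delta t^{-1})$ operations, with supergradients available, give vectors $\alpha_0,\ldots,\alpha_{N-1}$ such that
\[
J(\alpha_0,\ldots,\alpha_{N-1})\leq\bar u(x_s,0)+C\Delta t.
\]
\end{thm}
These vectors need not come from an exact solution of \eqref{eq:SP}. Their cost differs from the global minimum by the order of the discretization error.

\begin{thm}\label{thm:evaluations}
Consider all data $(H,g)$ with $H$ concave in $\lambda$ that satisfy \eqref{eq:bounds}, and count only evaluations of $g$ and of $H$ with a supergradient. For small $\eps$ the following holds.
\begin{enumerate}
\item[a)] There is a deterministic algorithm that determines $u$ on $Q$ to within $\eps$ from $\Ot(\eps^{-(d+1)})$ evaluations.
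\item[b)] An algorithm whose answer is always within $\eps$ of $u(0,0)$ makes at least $\eps^{-(d+1)}/C$ evaluations for some data.
\item[c)] A randomized algorithm whose answer is within $\eps$ of $u(0,0)$ with probability at least $2/3$, for all data with time independent $H$, makes at least $\eps^{-d}/C$ evaluations in expectation for some such data.
\end{enumerate}
\end{thm}
The Hamiltonian is a function of $2d+1$ variables. Part a) says that the $d$ dual variables cost only logarithmic factors.

\begin{cor}\label{cor:reach}
Let $F$ be a map from $\R^d$ to the nonempty compact convex subsets of $B$, with Lipschitz constant $C_2$ in the Hausdorff distance, given through the values of its support function. Let $\mathcal A$ be the set reached at time $T$ by the solutions of $x'\in F(x)$, $x(0)=0$. A finite set within Hausdorff distance $\eps$ of $\mathcal A$ can be computed in $\Ot(\eps^{-(d+2)})$ expected operations.
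\end{cor}
\begin{proof}
Take $H(x,t,\lambda)=-\max_{f\in F(x)}f\cdot\lambda$, $g(x)=|x|$ and $r=C_1T$. Then $u(x,0)$ is the least norm of the initial point of a solution that arrives at $x$ at time $T$. Filippov's theorem \cite[Section 2.4]{AC} gives
\[
e^{-C_2T}\dist(x,\mathcal A)\leq u(x,0)\leq e^{C_2T}\dist(x,\mathcal A).
\]
The points of an $\eps$-net of $[-r,r]^d$ at which $U(x,0)\leq(1+e^{C_2T})\eps$ thus form a set within distance $C\eps$ of $\mathcal A$. Replace $\eps$ with $\eps/C$.
\end{proof}

We now define the scheme on which the upper bounds rest. To avoid boundaries we first make the problem periodic. Let $P=4(r+C_1T+1)$. Let $\pi(z)$ be obtained by moving $t$ to the nearest point of $[0,T]$, and by applying to each coordinate of $x$ the $P$-periodic triangular wave that is the identity on $[-P/4,P/4]$. From now on $\hat L$, $\hat H$ and $g$ are composed with this map. We redefine $u$ as $\inf_\alpha\hat J$ for $-1\leq t\leq T$, and as $g$ for $t>T$. Nothing changes for paths that start in $Q$. On $(\R/P{\mathbb Z})^d\times[-1,T]$ the functions $\hat L$, $\hat J(\cdot,\alpha)$ and $u$ are now bounded and Lipschitz continuous, with constants $C$.

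Let $0<\sigma\leq\sigma_0$, where $\sigma_0$ is a small constant which is decreased finitely many times below. Put $k=\lceil2\log_2(1/\sigma)\rceil$, and choose $h$ such that $P/h$ is an integer and
\[
\frac{\sigma}{16k}\leq h\leq\frac{\sigma}{8k}.
\]
The \emph{nodes} $z_j=(x_j,t_j)$ are the points of $h{\mathbb Z}^{d+1}$, with $x_j$ taken modulo $P$. The indices $i,j$ refer to nodes, and $n$ to the time steps in \eqref{eq:J}. Let $D=(D_x,D_t)$ be the central difference gradient of order $2k$. Its component along a coordinate vector $\mathbf e$ is
\[
\frac1h\sum_{l=1}^k\frac{(-1)^{l+1}(k!)^2}{l\,(k-l)!\,(k+l)!}\big(f(z+lh\mathbf e)-f(z-lh\mathbf e)\big).
\]
The coefficients in the sum are bounded by one. Define
\[
\phi(z)=c_k\sigma^{-d-1}\big(1-|z|^2/\sigma^2\big)_+^{2k+2},\qquad
Rw(z)=h^{d+1}\sum_jw_j\,\phi(z-z_j),
\]
where $c_k$ is such that $\int\phi=1$. Let $\mathcal N_i$ consist of $i$ and the nodes used by $Dw_i$, and put
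\[
I=\{i:-\sigma\leq t_i\leq T-\sigma\},\quad
\bar I=\bigcup_{i\in I}\mathcal N_i,\quad
I_T=\{j\in\bar I:t_j\geq T-3\sigma\}.
\]
The set $\bar I$ has $\Ot(\sigma^{-(d+1)})$ elements, all with $-2\sigma\leq t_j\leq T$. Functions on a set of nodes are extended by zero.

\begin{definition}\label{def:scheme}
The number $u_\sigma(z)$ is the maximum of $Rw(z)$ over all $w:\bar I\to[-1/\sigma,1/\sigma]$ such that
\begin{equation}\label{eq:scheme}
D_tw_i+\hat H(z_i,D_xw_i)\geq0\quad(i\in I),\qquad w_j\leq g(x_j)\quad(j\in I_T).
\end{equation}
\end{definition}
Lemmas \ref{lem:consistency} and \ref{lem:stability} give the following estimate.
\begin{thm}\label{thm:scheme}
Let $H$ be concave in $\lambda$, let \eqref{eq:bounds} hold, and let $\sigma\leq\sigma_0$. For all $z\in Q$ with $t\leq T-2\sigma$,
\[
|u_\sigma(z)-u(z)|\leq C\sigma\leq Ch\log(1/h).
\]
\end{thm}

\section{Bounds of $u_\sigma-u$}\label{sec:scheme}
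The kernel $\phi$ is nonnegative, and yet $D$ differentiates it almost exactly.

\begin{lemma}\label{lem:kernel}
We have $\|\nabla\phi\|_{L^1}=\Ot(\sigma^{-1})$ and
\begin{equation}\label{eq:Dphi}
\|D\phi-\nabla\phi\|_{L^1}\leq C\sigma^2.
\end{equation}
For every bounded function $w$ on the nodes, and for the constant function $1$,
\begin{equation}\label{eq:commute}
|\nabla Rw-RDw|\leq C\sigma^2\|w\|_\infty,\qquad|R1-1|\leq C\sigma^2.
\end{equation}
\end{lemma}
\begin{proof}
Since $(1-|y|^2)^{2k+2}\geq1/4$ for $|y|^2\leq1/(2k+2)$, we have $c_k\leq Ck^{(d+1)/2}$. This gives the first bound.

The difference formula is the derivative, at the central point, of the polynomial that interpolates at $2k+1$ points. For $f\in C^{2k+1}(\R)$ its error is therefore at most
\[
\frac{(k!)^2}{(2k+1)!}\,h^{2k}\sup|f^{(2k+1)}|.
\]
On a line, $(1-|y|^2)_+^{2k+2}$ is zero or has the form $q(\tau)=(\varrho^2-\tau^2)_+^{2k+2}$ with $0<\varrho\leq1$. For $|\tau|\leq\varrho$ and complex $\omega$ with $|\omega|=1$ we have $|\varrho^2-(\tau+\omega)^2|\leq(\varrho-\tau+1)(\varrho+\tau+1)\leq4$. Cauchy's estimate gives $|q^{(2k+1)}|\leq(2k+1)!\,4^{2k+2}$. Each component of $D\phi-\nabla\phi$ is thus bounded by
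\[
16c_k\sigma^{-d-2}(4kh/\sigma)^{2k}\leq16c_k\sigma^{-d-2}4^{-k}\leq C\sigma^{1-d}.
\]
It vanishes outside the ball of radius $2\sigma$, so \eqref{eq:Dphi} follows. A ball of this radius contains at most $C(\sigma/h)^{d+1}$ nodes, and $RDw=DRw$ by a shift of the summation index. This proves the first estimate in \eqref{eq:commute}. In particular $|\nabla R1|\leq C\sigma^2$. The second estimate follows, since $R1$ is $h$-periodic in every variable and has mean value one.
\end{proof}

We take $\sigma_0$ so small that $1/2\leq R1\leq2$. For $\alpha\in B$ define
\[
e(z,\alpha)=(\alpha,1)\cdot\nabla u(z)+\hat L(z,\alpha),\qquad
E_i(w,\alpha)=(\alpha,1)\cdot Dw_i+\hat L(z_i,\alpha).
\]
By the dynamic programming principle, $e(z,\alpha)\geq0$ at every point with $-1<t<T$ where $u$ is differentiable. The \emph{defect} of $w$ is
\[
\defect(w)=\max_{i\in I}\big(D_tw_i+\hat H(z_i,D_xw_i)\big)_-=\max_{i\in I,\ \alpha\in B}E_i(w,\alpha)_-.
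\]

\begin{lemma}\label{lem:consistency}
Let $w^*_j=(\phi*u)(z_j)$ for $j\in\bar I$. There is a constant $C_0\geq\sup|u|$ such that
\begin{gather*}
|w^*_j-u(z_j)|\leq C_0\sigma\quad(j\in\bar I),\qquad
|w^*_j-g(x_j)|\leq C_0\sigma\quad(j\in I_T),\\
|Rw^*(z)-u(z)|\leq C_0\sigma\quad(0\leq t\leq T-2\sigma),
\end{gather*}
and
\begin{equation}\label{eq:consistency}
\Big|E_i(w^*,\alpha)-\int\phi(z-z_i)e(z,\alpha)\,dz\Big|\leq C_0\sigma\quad(i\in I,\ \alpha\in B).
\end{equation}
Consequently $u_\sigma\geq u-C\sigma$ for $0\leq t\leq T-2\sigma$.
\end{lemma}
\begin{proof}
The first three estimates follow from the Lipschitz continuity of $u$, the terminal condition and \eqref{eq:commute}. For $i\in I$, \eqref{eq:Dphi} gives
\begin{equation}\label{eq:Dwstar}
Dw^*_i=(D\phi*u)(z_i)=(\phi*\nabla u)(z_i)+O(\sigma^2).
\end{equation}
Since $\hat L$ is Lipschitz continuous in $z$, this proves \eqref{eq:consistency}. The integral in \eqref{eq:consistency} is nonnegative, and $D$ is exact on affine functions. Hence $w_j=w^*_j-C_0\sigma(1+T-t_j)$ satisfies \eqref{eq:scheme}. It is bounded by $1/\sigma$ when $\sigma_0$ is small, and the last claim follows.
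\end{proof}

\begin{lemma}\label{lem:stability}
For every $w:\bar I\to\R$ and every $z$ with $0\leq t\leq T-2\sigma$,
\[
Rw(z)\leq u(z)+2T\defect(w)+2\max_{j\in I_T}\big(w_j-g(x_j)\big)_++C\sigma^2\|w\|_\infty+C\sigma.
\]
In particular $u_\sigma(z)\leq u(z)+C\sigma$.
\end{lemma}
\begin{proof}
If $0\leq t\leq T-2\sigma$, then $\phi(z-z_i)\neq0$ only for $i\in I$. By \eqref{eq:commute} and the Lipschitz continuity of $\hat L$ we have, for all $\alpha\in B$,
\begin{align*}
(\alpha,1)\cdot\nabla Rw(z)+\hat L(z,\alpha)
&\geq h^{d+1}\sum_{i\in I}\phi(z-z_i)E_i(w,\alpha)-C\sigma^2\|w\|_\infty-C\sigma\\
&\geq-2\defect(w)-C\sigma^2\|w\|_\infty-C\sigma.
\end{align*}
Integrate this along the path of an arbitrary control, from $z$ up to its point $(y,T-2\sigma)$. Only nodes in $I_T$ contribute to $Rw$ at that point, so
\[
Rw(y,T-2\sigma)\leq g(y)+2\max_{j\in I_T}\big(w_j-g(x_j)\big)_++C\sigma.
\]
The rest of the path, including the terminal cost, costs at least $g(y)-C\sigma$. Taking the infimum over the controls completes the proof.
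\end{proof}

\section{Computation of a saddle point}\label{sec:saddle}
Convex problems with few variables are solved by the ellipsoid method. We use the following form of \cite[Theorem 4.3.13]{GLS}.

\begin{thm}\label{thm:ellipsoid}
Let $f$ be convex on $\R^p$ with Lipschitz constant $\ell$, and let $Y$ be a given ball, or the standard simplex, with diameter $\varrho$. A point of $Y$ at which $f\leq\min_Yf+\tau$ can be found with a number of operations and evaluations of $f$ that is polynomial in $p$ and $\log(2+\ell\varrho/\tau)$. It suffices that the values of $f/\tau$ are given with polynomially many correct digits.
\end{thm}

In particular, $\hat L(z,\alpha)$ can be computed to within $\tau$ from values of $H$, in a number of operations polynomial in $\log(1/\tau)$. A second application shows the same for $\hat H$.

The large problem to be solved has the following form. Let $\mathcal I$ be a finite index set, let $\kappa\geq\max(2,C_1)$, and let $\mathcal N_i$, $i\in\mathcal I$, be sets with at most $\kappa$ elements. The variables are numbers $c_j\in[-1,1]$ for $j\in\bigcup_i\mathcal N_i$, a probability vector $(p_i)_{i\in\mathcal I}$, and vectors $\alpha_i\in B$. Let
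\[
\Phi(c;p,\alpha)=\beta\cdot c+\sum_ip_if_i(c,\alpha_i),\qquad
f_i(c,\alpha)=\ell_i(\alpha)+\sum_{j\in\mathcal N_i}A_{ij}(\alpha)c_j.
\]
Here $\ell_i$ is convex with Lipschitz constant $\kappa$, the functions $A_{ij}$ are affine and given explicitly, and on $B$
\begin{equation}\label{eq:kappa}
|\ell_i|\leq\kappa,\qquad\sum_j|A_{ij}|\leq\kappa,\qquad\sum_j|\nabla A_{ij}|\leq\kappa,\qquad\sum_j|\beta_j|\leq\kappa.
\end{equation}
We assume that $\ell_i$ can be evaluated to within $\tau$ in a number of operations polynomial in $\kappa$ and $\log(1/\tau)$.

\begin{lemma}\label{lem:solver}
One can compute $(\bar c,\bar p,\bar\alpha)$ such that
\[
\max_c\Phi(c;\bar p,\bar\alpha)\leq\min_{p,\alpha}\Phi(\bar c;p,\alpha)+\sigma.
\]
The method is deterministic, and the number of operations is at most $|\mathcal I|/\sigma$ times a polynomial in $\kappa$ and $\log(|\mathcal I|/\sigma)$.
\end{lemma}
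\begin{proof}
\emph{Step 1.} We use a proximal point method in the variables $\zeta=(c,p,q)$, where $q_i=p_i\alpha_i$ and all $p_i>0$. These points form a convex set $X$. The function $\Phi$ is affine in $c$, and it is convex in $(p,q)$, because $p_if_i(c,q_i/p_i)$ is the perspective of a convex function. Put $K=64\kappa$, $\eta=1/(4\kappa)$, $\langle c,c'\rangle_i=\sum_{j\in\mathcal N_i}c_jc'_j$, $|c|_i^2=\langle c,c\rangle_i$, and
\[
\Psi(\zeta)=\sum_ip_i\Big(\tfrac12|c|_i^2+\tfrac12|\alpha_i|^2+K\log p_i\Big).
\]
This function is convex on $X$. Indeed, $|q_i|^2/p_i$ is convex, and the other two terms with index $i$ have the second derivative
\[
p_i|\dot c|_i^2+2\dot p_i\langle c,\dot c\rangle_i+K\dot p_i^2/p_i
\]
in the direction $(\dot c,\dot p)$, which is nonnegative since $|c|_i^2\leq K$. The Bregman distance $\Psi(\zeta|\zeta')=\Psi(\zeta)-\Psi(\zeta')-\nabla\Psi(\zeta')\cdot(\zeta-\zeta')$ is therefore nonnegative. Explicitly,
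\begin{equation}\label{eq:bregman}
\begin{split}
\Psi(\zeta|\zeta')={}&\sum_ip_i\Big(\tfrac12|c|_i^2-\tfrac12|c'|_i^2+\tfrac12|\alpha_i-\alpha'_i|^2+K\log\frac{p_i}{p'_i}\Big)\\
&-\sum_ip'_i\langle c',c-c'\rangle_i.
\end{split}
\end{equation}

Given $\zeta'\in X$, we look for a point $\zeta^+\in X$ that minimizes $-\eta\Phi+\Psi(\cdot|\zeta')$ with respect to $c$, and minimizes $\eta\Phi+\Psi(\cdot|\zeta')$ with respect to $(p,q)$. The sum of the two optimality conditions reads
\[
\eta\big(\Phi(c;p^+,\alpha^+)-\Phi(c^+;p,\alpha)\big)\leq\big(\nabla\Psi(\zeta^+)-\nabla\Psi(\zeta')\big)\cdot(\zeta-\zeta^+)
\]
for all $\zeta\in X$. The right-hand side equals $\Psi(\zeta|\zeta')-\Psi(\zeta|\zeta^+)-\Psi(\zeta^+|\zeta')$, so
\begin{equation}\label{eq:prox}
\eta\big(\Phi(c;p^+,\alpha^+)-\Phi(c^+;p,\alpha)\big)\leq\Psi(\zeta|\zeta')-\Psi(\zeta|\zeta^+).
\end{equation}

\emph{Step 2.} We obtain $\zeta^+$ from a contraction. By \eqref{eq:bregman}, the minimizer in $(p,q)$ for given $c$ is described as follows. The vector $\alpha_i$ attains
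\[
G_i=\min_{\alpha\in B}\big\{\eta f_i(c,\alpha)+\tfrac12|\alpha-\alpha'_i|^2\big\},
\]
and $p_i$ is proportional to
\[
p'_i\exp\Big(-\big(G_i+\tfrac12|c|_i^2-\tfrac12|c'|_i^2\big)/K\Big).
\]
Let $c$ change by $\omega$ in the maximum norm. By \eqref{eq:kappa} and strong convexity, $G_i$ and $\alpha_i$ change by at most $\eta\kappa\omega=\omega/4$. The term $\frac12|c|_i^2$ changes by at most $\kappa\omega$. Taking the normalization into account, $\log p_i$ changes by at most $4\kappa\omega/K=\omega/16$.

For given $(p,\alpha)$ the minimizer in $c$ is $c_j=\clip(\gamma_je^{-y_j}+a_j)$, where $\clip$ is the projection onto $[-1,1]$ and
\[
\gamma_j=\eta\beta_j+c'_j\sum p'_i,\qquad y_j=\log\sum p_i,\qquad
a_j=\eta\,\frac{\sum p_iA_{ij}(\alpha_i)}{\sum p_i},
\]
with all sums over those $i$ for which $j\in\mathcal N_i$. Since $|a_j|\leq1$, we have $|\gamma_je^{-y_j}|\leq2$ wherever the projection is inactive. Thus $c_j$ has the Lipschitz constants $2$ in $y_j$ and $1$ in $a_j$. Let $\log p$ and $\alpha$ change by $\omega_1$ and $\omega_2$ in the maximum norm. Then $y_j$ changes by at most $\omega_1$. The weighted mean $a_j$ changes by at most $\eta\kappa(2\omega_1+\omega_2)$, as is seen by differentiating along a segment in the variables $(\log p,\alpha)$. Hence $c_j$ changes by at most $4\omega_1+\omega_2$.

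The composition of the two minimizations is therefore a map of the cube into itself with Lipschitz constant $4/16+1/4=1/2$. Its fixed point gives $\zeta^+$.

\emph{Step 3.} By Theorem \ref{thm:ellipsoid} and strong convexity, $G_i$ and $\alpha_i\in B$ can be computed to within $\tau$ at a cost polynomial in $\kappa$ and $\log(1/\tau)$. This evaluates the contraction with error $C\tau$. After $O(\log(1/\tau))$ iterations we have a point $\zeta''\in X$ whose coordinates $(c,\log p,\alpha)$ are within $C\tau$ of those of $\zeta^+$. In these coordinates and the maximum norm, both $\Phi$ and $\Psi(\zeta|\cdot)$ have the Lipschitz constant $C\kappa$. This follows from \eqref{eq:kappa}, \eqref{eq:bregman}, and the inequality $\sum|p_i-p'_i|\leq2\max|\log(p_i/p'_i)|$. Hence \eqref{eq:prox} holds with $\zeta''$ in place of $\zeta^+$, up to an error $C\kappa\tau$.

Start from the point $\zeta^0$ with $c=0$, $q=0$ and uniform $p$. Make $l$ such steps, and let $(\bar c,\bar p,\bar q)$ be the mean of the $l$ new points. Summation and convexity give, for all $\zeta\in X$,
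\[
\Phi(c;\bar p,\bar\alpha)-\Phi(\bar c;p,\alpha)\leq\frac{\Psi(\zeta|\zeta^0)}{\eta l}+C\kappa^2\tau
\leq\frac{4\kappa(\kappa^2+K\log|\mathcal I|)}{l}+C\kappa^2\tau.
\]
By continuity this also holds when some $p_i$ vanish. It remains to choose $l$ and $\tau$ so that each of the last two terms is at most $\sigma/2$.
\end{proof}

\section{Upper bound of the number of operations}\label{sec:operations}
The algorithm works on a sequence of meshes. On each mesh it starts from numbers $v_j$ such that
\begin{equation}\label{eq:warm}
|v_j-u(z_j)|\leq M\sigma/4\quad(j\in\bar I\setminus I_T),\qquad\text{where }4C_0\leq M\leq4C_0/\sigma.
\end{equation}
The constant $M$ is fixed at the end. In this section the constants $C$ are independent of $M$, while those hidden in $\Ot$ may depend on it. Let $\mathcal W$ be the box of all $w:\bar I\to\R$ with
\[
|w_j-v_j|\leq M\sigma\quad(j\notin I_T),\qquad|w_j-g(x_j)|\leq C_0\sigma\quad(j\in I_T).
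\]
Its elements are bounded by $C$. By Lemma \ref{lem:consistency} it contains $w^*$, and $|w^*_j-v_j|\leq M\sigma/2$ for $j\notin I_T$.

Let $S_0$ be the set of nodes with $0\leq t\leq T-2\sigma$, and let $S$ be a nonempty subset of $S_0$. Mean values over $S$ are written $\langle\cdot\rangle$. With $\mu_j=h^{d+1}\langle\phi(\cdot-z_j)\rangle$ we have $\langle Rw\rangle=\sum_j\mu_jw_j$. The Lagrangian for the maximization of this mean value is
\[
\Phi(w;m,\alpha)=\langle Rw\rangle+\sum_{i\in I}m_iE_i(w,\alpha_i),
\]
where $w\in\mathcal W$, $m_i\geq0$, $\sum m_i\leq2T$ and $\alpha_i\in B$. We write $a_i=(\alpha_i,1)$. Since $D$ is antisymmetric, the coefficient of $w_j$ in $\Phi$ is
\[
\rho_j=\mu_j-\big(D\cdot(ma)\big)_j.
\]
This is the residual of a discrete continuity equation.

\begin{lemma}\label{lem:primaldual}
In $\Ot(\sigma^{-(d+2)})$ operations one can compute $(w,m,\alpha)$ such that the function $W=Rw-2T\defect(w)$ satisfies
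\begin{equation}\label{eq:W}
W\leq u+C\sigma\ \text{ on }S_0,\qquad\langle u-W\rangle\leq C\sigma,
\end{equation}
and such that
\begin{equation}\label{eq:flow}
\sum_{i\in I}m_i\int\phi(z-z_i)e(z,\alpha_i)\,dz\leq C\sigma,\qquad\sum_{j\notin I_T}|\rho_j|\leq\frac CM.
\end{equation}
\end{lemma}
\begin{proof}
Map $\mathcal W$ affinely onto a cube $[-1,1]^{\bar I}$, put $m_i=2Tp_i$, and add to $I$ one index with $f_i=0$ and $\mathcal N_i=\emptyset$. Up to a constant, $\Phi$ then has the form considered in section \ref{sec:saddle}. The sides of $\mathcal W$ are at most $2M\sigma\leq32Mkh$, and $Dw^*$ is bounded on $I$ by \eqref{eq:Dwstar}. Hence we may take $\kappa=CMk^2$. The minimum of $\Phi(w;\cdot,\cdot)$ is $\langle W\rangle$. Lemma \ref{lem:solver} thus gives, at the stated cost, $(w,m,\alpha)$ with
\begin{equation}\label{eq:gap}
\Phi(w';m,\alpha)\leq\langle W\rangle+\sigma\quad\text{for all }w'\in\mathcal W.
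\end{equation}

The first inequality in \eqref{eq:W} follows from Lemma \ref{lem:stability}. In \eqref{eq:gap} take $w'_j=w^*_j$ on $I_T$, and $w'_j=w^*_j+\frac12M\sigma\sign\rho_j$ elsewhere. Lemma \ref{lem:consistency} then gives
\[
\langle u-W\rangle+\sum_{i\in I}m_i\int\phi(z-z_i)e(z,\alpha_i)\,dz+\frac{M\sigma}2\sum_{j\notin I_T}|\rho_j|\leq C\sigma.
\]
The first term is at least $-C\sigma$ and the other two are nonnegative, so each of them is at most $C\sigma$.
\end{proof}

We now turn the multipliers into paths. The flow $m_ia_i\phi(z-z_i)$ is a superposition of straight segments parallel to $a_i$, each joining two points where $\phi(z-z_i)$ takes the same value. Since the total flow nearly conserves mass, these segments can be joined end to end. For $i\in I$ define
\[
b_i(z)=m_ia_i\cdot\nabla\phi(z-z_i),\qquad
\Gamma_i(z)=z-2\,\frac{a_i\cdot(z-z_i)}{|a_i|^2}\,a_i.
\]
The reflection $\Gamma_i$ maps the ball $|z-z_i|<\sigma$ onto itself and preserves Lebesgue measure. As $\phi$ is radial, $b_i\circ\Gamma_i=-b_i$. Where $b_i(z)>0$ we have $a_i\cdot(z-z_i)<0$. The segment from $z$ to $\Gamma_i(z)$ is then a path, forward in time, with velocity $\alpha_i$ and duration at most $2\sigma$. We define its \emph{loss} as its running cost plus $u(\Gamma_i(z))-u(z)$, which is a nonnegative number. Finally put
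\[
\nu=\sum_j\mu_j\phi(\cdot-z_j),\qquad
b^{\rm in}=\nu+\sum_i(b_i)_-,\qquad b^{\rm out}=\sum_i(b_i)_+.
\]

\begin{definition}\label{def:walk}
The \emph{walk} from $s\in S$ is the following random sequence. Draw a node $j$ with probability proportional to $\phi(s-z_j)$, and draw $Z_0$ with density $\phi(\cdot-z_j)$. If the time coordinate of $Z_l$ is at least $T-4\sigma$, the walk stops and \emph{succeeds}. Otherwise it jumps to $Z_{l+1}=\Gamma_i(Z_l)$ with probability
\[
\frac{b_i(Z_l)_+}{\max\big(b^{\rm in}(Z_l),b^{\rm out}(Z_l)\big)},\qquad i\in I,
\]
where $0/0=0$. With the remaining probability it stops and \emph{fails}.
\end{definition}

\begin{lemma}\label{lem:walk}
Let $s$ be uniformly distributed in $S$. The expected number of jumps is $\Ot(\sigma^{-1})$, the probability of failure is at most $C/M+C\sigma^2$, and the expected sum of the losses is at most $C\sigma$.
\end{lemma}
\begin{proof}
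\emph{Step 1.} Let $\psi_l$ be the sum of the densities of $Z_0,\ldots,Z_l$, each restricted to the event that the point is defined. We claim that $\psi_l\leq2b^{\rm in}$. Since $R1\geq1/2$ we have $\psi_0\leq2\nu$. If the claim holds for $l$, then the starting points of the jumps with index $i$, among the first $l+1$ jumps, have total density at most $2(b_i)_+$. Their end points have total density at most $2(b_i)_-$. Hence $\psi_{l+1}\leq2\nu+2\sum_i(b_i)_-=2b^{\rm in}$, and the claim follows. The expected number of jumps is therefore at most
\[
2\int b^{\rm in}\leq4+4T(C_1+1)\|\nabla\phi\|_{L^1}=\Ot(\sigma^{-1}).
\]

\emph{Step 2.} By step 1 the probability of failure is at most
\[
2\int_{t<T-4\sigma}\big(b^{\rm in}-b^{\rm out}\big)_+\,dz.
\]
We have $b^{\rm in}-b^{\rm out}=\nu-\sum_ib_i$. By \eqref{eq:Dphi} this differs by at most $C\sigma^2$ in $L^1$ from
\[
\nu-\sum_im_ia_i\cdot D\phi(\cdot-z_i)=\sum_j\rho_j\,\phi(\cdot-z_j).
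\]
The nodes in $I_T$ do not contribute where $t<T-4\sigma$. The second estimate in \eqref{eq:flow} now gives the bound $C/M+C\sigma^2$.

\emph{Step 3.} Fix $i$, and consider a line $y+\tau a_i$, where $y-z_i$ is orthogonal to $a_i$. Let $\varphi(\tau)$ and $e(\tau)$ be the values of $\phi(\cdot-z_i)$ and $e(\cdot,\alpha_i)$ on this line. The function $\varphi$ is even, and $(b_i)_+$ equals $m_i\varphi'(\tau)$ for $\tau<0$ and vanishes for $\tau\geq0$. On almost every such line, the loss of the jump from the parameter $\tau<0$ is $\int_\tau^{-\tau}e$. By Fubini's theorem,
\[
\int_{-\infty}^0\varphi'(\tau)\int_\tau^{-\tau}e(\tau')\,d\tau'\,d\tau=\int_{-\infty}^\infty\varphi(\tau')e(\tau')\,d\tau'.
\]
We integrate over the lines and use the density bound $2(b_i)_+$ from step 1. The expected sum of the losses of all jumps with index $i$ is then at most $2m_i\int\phi(z-z_i)e(z,\alpha_i)\,dz$. The first estimate in \eqref{eq:flow} completes the proof.
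\end{proof}

A successful walk gives an upper bound for $u(s)$, and $W(s)$ is a lower bound up to $C\sigma$. The two are close on average, and we can see at which points they are close. This leads to a uniform estimate.

\begin{lemma}\label{lem:level}
There are constants $M_0\geq4C_0$ and $C_4$ with the following property. Given $v$ that satisfies \eqref{eq:warm} with $M\geq M_0$, one can compute a table in $\Ot(\sigma^{-(d+2)})$ expected operations. For every $z$ with $-2\sigma\leq t\leq T$ it provides a number $U(z)$ and a control $\alpha^z$, with $\Ot(\sigma^{-1})$ constant pieces, which always satisfy
\[
|U(z)-u(z)|\leq C_4\sigma,\qquad\hat J(z,\alpha^z)\leq u(z)+C_4\sigma.
\]
\end{lemma}
\begin{proof}
\emph{Step 1.} We start with $S=S_0$ and repeat the following round until $S$ is empty. Compute $(w,m,\alpha)$ by Lemma \ref{lem:primaldual}, and compute $W$ on $S$ to within $\sigma$. Run one walk from every $s\in S$, and abandon it if the number of jumps exceeds eight times the bound in Lemma \ref{lem:walk}. A successful walk defines a control $\alpha^s$, equal to $\alpha_i$ during each jump with index $i$, and to zero at all other times. Between the time of $s$ and $T$ its pieces have length at most $4\sigma$. The rectangle rule therefore gives a number $U(s)$ within $C\sigma$ of $\hat J(s,\alpha^s)$. If
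\begin{equation}\label{eq:test}
U(s)-W(s)\leq C_5\sigma,
\end{equation}
with $C_5$ chosen in step 2, we store $U(s)$ and $\alpha^s$ and remove $s$ from $S$.

For a stored point, \eqref{eq:W} and \eqref{eq:test} give
\[
u(s)\leq\hat J(s,\alpha^s)\leq U(s)+C\sigma\leq u(s)+C_5\sigma+C\sigma,
\]
regardless of the random numbers. For a general $z$ we use the entries of a nearest point of $S_0$, which is within $C\sigma$ of $z$. The Lipschitz continuity of $u$ and $\hat J(\cdot,\alpha^s)$ gives the stated estimates.

\emph{Step 2.} We have $|Z_0-s|\leq2\sigma$, and a successful walk ends within $4\sigma$ of the time $T$. Summing the losses we find that
\[
\hat J(s,\alpha^s)\leq u(s)+(\text{sum of the losses})+C\sigma.
\]
Let $s$ be uniformly distributed in $S$. When $M_0$ is large and $\sigma_0$ is small, the walk fails with probability at most $1/8$. By Markov's inequality it is abandoned with probability at most $1/8$. By the same inequality, Lemma \ref{lem:walk} and both parts of \eqref{eq:W}, there is a constant $C$ such that the sum of the losses and $u(s)-W(s)$ each exceed $C\sigma$ with probability at most $1/8$. We can thus choose $C_5$, independently of $M$, so that $s$ is removed with probability at least $1/2$. The expected size of $S$ after $l$ rounds is then at most $2^{-l}|S_0|$. The expected number of rounds is at most $\sum_{l\geq0}\min(1,2^{-l}|S_0|)\leq C\log(1/\sigma)$.

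\emph{Step 3.} A jump involves only the $O(k^{d+1})$ nodes within distance $\sigma$. The point $Z_0$ can be drawn by rejection, with $O(c_k)$ trials in expectation. The walks and their costs therefore take $|S|\,\Ot(\sigma^{-1})$ expected operations. Since $|S|=\Ot(\sigma^{-(d+1)})$, each round takes $\Ot(\sigma^{-(d+2)})$ expected operations, whatever happened in the earlier rounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $M=\max(M_0,8C_4,4C_0/\sigma_0)$. Begin with $\sigma=4C_0/M$, for which $v=0$ satisfies \eqref{eq:warm}, and apply Lemma \ref{lem:level}. Since $C_4\sigma\leq M(\sigma/2)/4$, the resulting function $U$ satisfies \eqref{eq:warm} on the mesh that belongs to $\sigma/2$. Continue to halve $\sigma$ until $C_4\sigma\leq\eps$. There are $O(\log(2/\eps))$ meshes, and each takes $\Ot(\eps^{-(d+2)})$ expected operations.
\end{proof}

To pass from $\hat J$ to $J$ we follow the computed path with an implicit version of the extremal aiming of Krasovskii and Subbotin \cite{KS}.

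\begin{proof}[Proof of Theorem \ref{thm:discrete}]
Let $z=(x_s,0)$, let $\xi$ be the path of $\alpha^z$ from $z$, and put $\Lambda_n=\Lambda(t_n)$.

\emph{Step 1.} Given $x_n$, put $y=x_n-\xi(t_{n+1})$. We compute $\alpha_n$ such that
\begin{multline}\label{eq:aim}
\Delta t\,L(x_n,t_n,\alpha_n)+\Lambda_{n+1}|y+\Delta t\,\alpha_n|\\
\leq\max_{|\lambda|\leq\Lambda_{n+1}}\big\{\Delta t\,H(x_n,t_n,\lambda)+\lambda\cdot y\big\}+2\Delta t^2.
\end{multline}
Solve the maximization on the right to within $\Delta t^2$ by the ellipsoid method with supergradients. It evaluates $H(x_n,t_n,\cdot)$ at $O(\log(2/\Delta t))$ points $\lambda^l$, receives supergradients $a^l$, and returns the best of these points. The numbers $L^l=L(x_n,t_n,a^l)=H(x_n,t_n,\lambda^l)-a^l\cdot\lambda^l$ are known. The method would have run in the same way for the concave function $\min_l\{a^l\cdot\lambda+L^l\}$. Replacing $H$ with this function therefore increases the maximum by at most $\Delta t^2$. By the minimax theorem the new maximum equals the minimum of
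\[
\Delta t\sum_l\theta_lL^l+\Lambda_{n+1}\Big|y+\Delta t\sum_l\theta_la^l\Big|
\]
over probability vectors $\theta$. Minimize this to within $\Delta t^2$ by Theorem \ref{thm:ellipsoid}, and put $\alpha_n=\sum_l\theta_la^l$. The convexity of $L$ gives \eqref{eq:aim}. The cost is polynomial in $\log(2/\Delta t)$.

\emph{Step 2.} Put $d_n=|x_n-\xi(t_n)|$, so that $|y+\Delta t\,\alpha_n|=d_{n+1}$. We have $\Lambda_{n+1}\leq\Lambda(t)$ for $t\leq t_{n+1}$. By \eqref{eq:bounds} and the definition of $\hat L$, the maximum in \eqref{eq:aim} is thus at most
\[
\int_{t_n}^{t_{n+1}}\hat L(\xi,t,\xi')\,dt+\big(\Lambda_{n+1}+C_2\Delta t(1+\Lambda_{n+1})\big)d_n+C\Delta t^2.
\]
The coefficient of $d_n$ is at most $\Lambda_n$. We sum over $n$, and use $d_0=0$ and $\Lambda_N=C_3$, to obtain
\[
J(\alpha_0,\ldots,\alpha_{N-1})\leq\hat J(z,\alpha^z)+C\Delta t\leq u(z)+C\Delta t.
\]

\emph{Step 3.} Any vectors for which $J$ is finite lie in $B$, and they define a piecewise constant control. Since $L\geq\hat L$ and $\hat L$ is Lipschitz continuous, the cost $\hat J$ of this control is at most $J+C\Delta t$. Hence $u(z)\leq\bar u(x_s,0)+C\Delta t$, and the theorem follows from step 2.
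\end{proof}

\section{Bounds of the number of evaluations}\label{sec:evaluations}
The upper bound uses the following result of Dong, Jiang, Lee, Padmanabhan and Ye \cite[Theorems 1.2 and 4.11]{DJLPY}. Its method needs centers of gravity and similar quantities. When only evaluations are counted these may be computed exactly, and the method is then deterministic.

\begin{thm}\label{thm:DJLPY}
Let $F=\sum_lF_l$, where each $F_l$ is convex, has Lipschitz constant $\ell$, and depends on $n_l$ of the variables. Put $m=\sum_ln_l$, and let $F$ have a minimizer of Euclidean norm at most $\varrho$. A point where $F\leq\min F+\tau\ell\varrho$ can be found with $O(m\log(m/\tau))$ evaluations of single terms $F_l$ and their subgradients.
\end{thm}

We call data $(H',g')$ \emph{consistent} if they satisfy our assumptions and agree with all values and supergradients received so far. Their value function, made periodic as in section \ref{sec:Main}, is denoted $u'$. The \emph{uncertainty} at a point $s$ is $\sup u'(s)-\inf u'(s)$, taken over all consistent data. It is determined by the answers received, and it cannot increase. We assume that $H(0,0)$ and $g(0)$, and the values of $g$ at the nodes of $I_T$, are among these answers.

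\begin{lemma}\label{lem:uncertainty}
For any nonempty $S\subset S_0$, the mean value of the uncertainty over $S$ can be made smaller than $C\sigma$ with $\Ot(\sigma^{-(d+1)})$ evaluations.
\end{lemma}
\begin{proof}
\emph{Step 1.} For $i\in I$ let $H_i=H(\pi(z_i),\cdot)$, and let $\Lambda^i$ be the value of $\Lambda$ at the time coordinate of $\pi(z_i)$. Put
\[
\chi_i(p,\lambda)=H_i(\lambda)-C_1|p-\lambda|-2C_1\big(|\lambda|-\Lambda^i\big)_+.
\]
This function is concave. It does not decrease when $\lambda$ is projected onto the ball of radius $\Lambda^i$, so \eqref{eq:Hhat} gives $\max_\lambda\chi_i(p,\lambda)=\hat H(z_i,p)$. In the variables $w_j$, $j\in\bar I$, and $\lambda_i\in\R^d$, $i\in I$, define $F=-\langle Rw\rangle+\Pi$, where
\begin{align*}
\Pi={}&2T\sum_{i\in I}\big(D_tw_i+\chi_i(D_xw_i,\lambda_i)\big)_-\\
&+2\sum_{j\in I_T}\big(w_j-g(x_j)\big)_++3\sum_{j\in\bar I}\big(|w_j|-1/\sigma\big)_+.
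\end{align*}
The function $F$ is a sum of $\Ot(\sigma^{-(d+1)})$ convex terms. Each depends on $O(k)$ variables, has Lipschitz constant at most $\sigma^{-C}$, and can be evaluated, together with a subgradient, from at most one evaluation of $H$. We have $F\geq\|w\|_\infty-3/\sigma$ and $F(0)\leq\sigma^{-C}$, and we may restrict to $|\lambda_i|\leq\Lambda^i$. Hence $F$ has a minimizer of norm at most $\sigma^{-C}$.

By Theorem \ref{thm:DJLPY}, $\Ot(\sigma^{-(d+1)})$ evaluations give a point $(w,\lambda)$ where $F\leq\min F+\sigma$. Evaluate every $H_i$ at $\lambda_i$, and put $W=Rw-\Pi(w,\lambda)$. The number $\Pi(w,\lambda)$ is then the same for all consistent data. Lemma \ref{lem:stability}, applied to these data, shows that
\begin{equation}\label{eq:below}
W\leq u'+C\sigma\quad\text{on }S_0,\text{ for all consistent data.}
\end{equation}

\emph{Step 2.} Let $H_i^+$ be the minimum of the affine majorants of $H_i$ given by the evaluations. It is concave with Lipschitz constant $C_1$, it agrees with all answers, and $H'_i\leq H_i^+$ for all consistent data. Define $\chi_i^+$ and $F^+$ with $H_i^+$ in place of $H_i$, and put $\hat H_i^+(p)=\max_\lambda\chi_i^+(p,\lambda)$. The bounds used in step 1 also hold for $F^+$, and the method would have run in the same way for this function. Therefore
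\begin{equation}\label{eq:Fplus}
-\langle W\rangle=F^+(w,\lambda)\leq\min F^++\sigma.
\end{equation}

For each $s\in S$ choose consistent data for which $u'(s)$ is within $\sigma$ of its supremum. Let $u^+$ be the maximum of these finitely many functions. It is bounded and Lipschitz continuous with constants $C$, and at almost every point its gradient is that of one of the chosen $u'$. Each of them satisfies $u'_t+\hat H'(z,u'_x)\geq0$ almost everywhere for $t<T$. Hence, for $i\in I$,
\[
u^+_t(z)+\hat H_i^+\big(u^+_x(z)\big)\geq-C\sigma\quad\text{for almost every }z\text{ with }|z-z_i|<\sigma.
\]
The function $\hat H_i^+$ is concave with Lipschitz constant $C_1$. Define
\[
w^+_j=(\phi*u^+)(z_j)-C\sigma(1+T-t_j).
\]
If this constant $C$ is large, Jensen's inequality and \eqref{eq:Dphi} give $D_tw^+_i+\hat H_i^+(D_xw^+_i)\geq0$ for $i\in I$. Also $w^+_j\leq g(x_j)$ on $I_T$, since all consistent terminal costs agree at these nodes. For suitable $\lambda_i$ all penalty terms in $F^+$ thus vanish at $w^+$, so $\min F^+\leq-\langle u^+\rangle+C\sigma$. With \eqref{eq:Fplus} this gives $\langle u^+-W\rangle\leq C\sigma$. Together with \eqref{eq:below} it proves the lemma.
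\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:evaluations}]
\emph{Part a).} Apply Lemma \ref{lem:uncertainty} with $S=S_0$. Afterwards the uncertainty is at most $2C\sigma$ at half of the points, at least. Remove these points and repeat. After $O(\log(1/\sigma))$ rounds the uncertainty is at most $2C\sigma$ on all of $S_0$. By Lipschitz continuity, any consistent $u'$ is then within a constant times $\sigma$ of $u$ on $Q$. Take $\sigma$ proportional to $\eps$.

\emph{Part b).} Let $H_0=-C_1|\lambda|$ and $g=0$, so that $u=0$. Suppose that the algorithm evaluates $H_0$ at a set $Z$ of $m$ points in space-time. Put $\varrho=9\eps/(C_2T)$ and
\[
V(z)=-C_2\min\big\{\varrho,\ (\dist(z,Z)-\varrho)_+\big\}.
\]
The Hamiltonian $H_0+V$ satisfies \eqref{eq:bounds} and gives the same answers. Its running cost is $V(z)$ for $\alpha\in B$. We have $V\leq0$, and $V=-C_2\varrho$ outside a set of volume at most $Cm\varrho^{d+1}$. Consider the path $x(t)=t\alpha$, with $\alpha$ uniformly distributed in $B$. For $T/2\leq t\leq T$ the density of $x(t)$ is at most $C$. The expected time spent in the exceptional set during this interval is therefore at most $Cm\varrho^{d+1}$. If this is at most $T/4$, some path has cost at most $-C_2\varrho T/4<-2\eps$. No answer is then within $\eps$ of both values. Hence $m\geq\eps^{-(d+1)}/C$.

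\emph{Part c).} This is the usual argument for Lipschitz optimization. Keep $H_0$, and choose $\eps^{-d}/C$ disjoint balls of radius $3\eps/C_3$ with centers $y$ satisfying $|y|\leq C_1T$. For $g_y(x)=-(3\eps-C_3|x-y|)_+$ we have $u(0,0)=-3\eps$. With the same random numbers, the runs for $g=0$ and for $g_y$ coincide unless $g$ is evaluated in the ball around $y$. Their answers must differ with probability at least $1/3$. For $g=0$ each ball is thus visited with probability at least $1/3$, and summation over the balls gives the bound.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AGL}
M. Akian, S. Gaubert, and S. Liu.
An adaptive multi-level max-plus method for deterministic optimal control problems.
arXiv:2304.10342, 2023.

\bibitem{AGS}
L. Ambrosio, N. Gigli, and G. Savar\'e.
\emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}.
Birkh\"auser, 2005.

\bibitem{AC}
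J.-P. Aubin and A. Cellina.
\emph{Differential Inclusions}.
Springer, 1984.

\bibitem{BCD}
M. Bardi and I. Capuzzo-Dolcetta.
\emph{Optimal Control and Viscosity Solutions of Hamilton-Jacobi-Bellman Equations}.
Birkh\"auser, 1997.

\bibitem{BFKL}
R. Becker, S. Forster, A. Karrenbauer, and C. Lenzen.
Near-optimal approximate shortest paths and transshipment in distributed and streaming models.
\emph{SIAM J. Comput.}, 50:815--856, 2021.

\bibitem{BR}
W.-J. Beyn and J. Rieger.
Numerical fixed grid methods for differential inclusions.
\emph{Computing}, 81:91--106, 2007.

\bibitem{ChoKim}
N. Cho and Y. Kim.
Policy iteration for stationary discounted Hamilton--Jacobi--Bellman equations: a viscosity approach.
arXiv:2604.10191, 2026.

\bibitem{CDOY}
Y. T. Chow, J. Darbon, S. Osher, and W. Yin.
Algorithm for overcoming the curse of dimensionality for state-dependent Hamilton-Jacobi equations.
arXiv:1704.02524, 2017.

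\bibitem{CL}
M. G. Crandall and P.-L. Lions.
Two approximations of solutions of Hamilton-Jacobi equations.
\emph{Math. Comp.}, 43:1--19, 1984.

\bibitem{DJLPY}
S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye.
Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity.
In \emph{Advances in Neural Information Processing Systems 35}, 2022. arXiv:2208.03811.

\bibitem{FF}
M. Falcone and R. Ferretti.
\emph{Semi-Lagrangian Approximation Schemes for Linear and Hamilton-Jacobi Equations}.
SIAM, 2014.

\bibitem{FV}
W. H. Fleming and D. Vermes.
Convex duality approach to the optimal control of diffusions.
\emph{SIAM J. Control Optim.}, 27:1136--1155, 1989.

\bibitem{Galbraith}
G. N. Galbraith.
Extended Hamilton-Jacobi characterization of value functions in optimal control.
\emph{SIAM J. Control Optim.}, 39:281--305, 2000.

\bibitem{GLS}
M. Gr\"otschel, L. Lov\'asz, and A. Schrijver.
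\emph{Geometric Algorithms and Combinatorial Optimization}.
Springer, 1988.

\bibitem{JST}
A. Jambulapati, A. Sidford, and K. Tian.
A direct $\tilde O(1/\epsilon)$ iteration parallel algorithm for optimal transport.
In \emph{Advances in Neural Information Processing Systems 32}, 2019.

\bibitem{JT}
A. Jambulapati and K. Tian.
Revisiting area convexity: faster box-simplex games and spectrahedral generalizations.
arXiv:2303.15627, 2023.

\bibitem{KS}
N. N. Krasovskii and A. I. Subbotin.
\emph{Game-Theoretical Control Problems}.
Springer, 1988.

\bibitem{Ksous}
S. Ksous, S. Lalvay Segovia, M. Sandberg, E. von Schwerin, A. Szepessy, and R. Tempone.
Pontryagin-based solver with smoothed Hamiltonian, adaptive $\Delta t$, and PA-bundle refinement.
arXiv:2606.25731, 2026.

\bibitem{LHPT}
J. B. Lasserre, D. Henrion, C. Prieur, and E. Tr\'elat.
Nonlinear optimal control via occupation measures and LMI-relaxations.
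\emph{SIAM J. Control Optim.}, 47:1643--1666, 2008.

\bibitem{Neal}
R. M. Neal.
Slice sampling.
\emph{Ann. Statist.}, 31:705--767, 2003.

\bibitem{RW}
J. Rieger and K. Wawryk.
Towards optimal space-time discretization for reachable sets of nonlinear control systems.
arXiv:2305.12727, 2023.

\bibitem{Sandberg}
M. Sandberg.
Extended applicability of the Symplectic Pontryagin method.
arXiv:0901.4805, 2009.

\bibitem{SS}
M. Sandberg and A. Szepessy.
Convergence rates of symplectic Pontryagin approximations in optimal control theory.
\emph{M2AN Math. Model. Numer. Anal.}, 40:149--173, 2006.

\bibitem{Sherman}
J. Sherman.
Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow.
In \emph{Proceedings of the 49th ACM Symposium on Theory of Computing}, 2017.

\bibitem{Vinter}
R. Vinter.
Convex duality and nonlinear optimal control.
\emph{SIAM J. Control Optim.}, 31:518--538, 1993.

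\end{thebibliography}

\end{document}
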